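\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\I}{\mathbf I}
\newcommand{\cN}{\mathcal N}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cK}{\mathcal K}
\newcommand{\cI}{\mathcal I}
\newcommand{\cX}{\mathcal X}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\tO}{\widetilde O}
\newcommand{\eps}{\varepsilon}
\newcommand{\Gauss}{\mathsf{Gauss}}
\newcommand{\sn}[1]{\lVert #1\rVert_{*}}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\title{Gradient-free sampling with nearly linear work and polylogarithmic depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

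\begin{document}
\maketitle

\begin{abstract}
A well-conditioned log-concave distribution on $\R^d$ can be sampled with about $d$ evaluations of its potential. However, the known methods of this cost need polynomially many successive rounds of evaluations, and the known methods with fewer rounds need more evaluations. We remove this trade-off. For an $\alpha$-strongly convex potential with condition number $\kappa$, we reach total variation error $\eps$ with $\tO(d\kappa^{2/3})$ function values in $\tO(\sqrt\kappa)$ rounds, where the dependence on $1/\eps$ is polylogarithmic. If the potential is an average of smooth functions with gradient noise at most $\sigma$, subsampling adds only $\tO(\sigma^2/\alpha)$ evaluations. For bounded $\kappa$, these bounds are optimal up to logarithmic factors for every number of processors. They follow from a general construction which simulates a diffusion with Lipschitz drift to high accuracy from a nearly linear number of projections of the drift on random directions.
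\end{abstract}

\section{Introduction}
Consider the task of drawing a random vector whose law is within total variation distance $\eps$ of
\begin{equation}\tag{$\mathcal S$}\label{target}
 \pi(dx)\propto e^{-f(x)}\,dx,\qquad x\in\R^d,
\end{equation}
when only function values can be computed. We allow the potential to be an average,
\[
 f(x)=\E[f_\xi(x)],
\]
as it is for a posterior distribution built on a large data set. The exact setting is the case $f_\xi=f$. An algorithm has two costs. Its \emph{work} is the number of values that it requests, and its \emph{depth} is the number of successive rounds in which it requests them.

Suppose that $f$ is exact, strongly convex and well conditioned. Markov chains that move along one direction at a time solve \eqref{target} with work $\tO(d)$, but they are sequential. To our knowledge, the smallest depth proved at this amount of work is of order $\sqrt d$ \citep{grazzi}. The other approach is to approximate the Langevin diffusion, that is, the case $b=-\nabla f/2$ of
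\begin{equation}\tag{SDE}\label{sde}
 dX_t=b(X_t)\,dt+dB_t .
\end{equation}
Picard iteration does so in polylogarithmic depth \citep{shenlee,anari}. However, a gradient costs $d+1$ values, and every known gradient method uses more than polylogarithmically many gradients. It has therefore remained open whether nearly linear work and polylogarithmic depth can be had together. Equivalently, can gradient-free sampling be sped up in proportion to the number of processors, all the way up to $d$ processors?

We show that it can. The starting point is that $d$ directional derivatives can be more useful than one gradient, because they can be taken at independent random points. Their errors are then independent, and each can be converted into Gaussian noise by a one-dimensional procedure. We arrange for these Gaussian errors to add up, over the Picard iterations, to the Brownian motion that drives the diffusion.

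This gives three results. First, \eqref{sde} can be simulated to high accuracy, for a Lipschitz drift that need not be a gradient, with nearly linear work and logarithmic depth per unit of time (Section \ref{sec:sim}). Second, we obtain samplers under a log-Sobolev inequality and under strong convexity (Section \ref{sec:sampling}). Third, a lower bound shows that their dependence on the dimension, the noise and the number of processors is optimal up to logarithms (Section \ref{sec:lower}).

\subsubsection*{Organization of the paper.}
Section \ref{sec:related} reviews earlier results. Section \ref{sec:prelim} sets out the query model, the algorithm and the assumptions. The theorems are stated in Section \ref{sec:main}, which also contains the central proof. Section \ref{sec:particles} applies them to interacting particles. The remaining proofs are in the appendices.

\section{Related work}\label{sec:related}

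Sequential gradient-free samplers are well understood. For a strongly convex potential with condition number $\kappa$, random walk Metropolis has a spectral gap of order $1/(\kappa d)$ \citep{andrieu}. \citet{ascolani} proved that the Gibbs sampler and hit-and-run contract relative entropy at this rate, which gives work $\tO(\kappa d)$ from a cold start. Partial derivatives are also the unit of cost for random coordinate Langevin algorithms \citep{ding}, and derivatives along random directions are a standard tool in optimization \citep{nesterov}.

Making these chains parallel has proved difficult. \citet{pozza} showed that multiproposal Metropolis schemes gain only a polylogarithmic factor in the number of proposals on log-concave targets. The closest result to ours is due to \citet{grazzi}. They run random walk Metropolis in $O(\sqrt d)$ rounds on $O(\sqrt d)$ processors. They also give a variant with $O(1)$ rounds on $O(d)$ processors, but it targets an approximation of $\pi$.

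With gradients, Picard iteration gives polylogarithmic depth for bounded $\kappa$ \citep{shenlee,anari,zhousugiyama}, with a number of gradients polynomial in $d$ and $1/\eps$. The sequential gradient complexity fell quickly in 2026. \citet{ccrz} applied rejection sampling to underdamped Langevin paths, and \citet{cclz} brought the dimension dependence of high-accuracy sampling down to $d^{1/5}$. \citet{openai} obtained $C_\eta d^\eta$ queries for every $\eta>0$ at constant accuracy and condition number; see also \citet{guo}. As \citet{zhousuzuki} point out, the known upper bounds all exceed every power of $\log d$. So none of them gives work $\tO(d)$ when gradients are replaced by finite differences. High-accuracy sampling from stochastic gradients or values is studied by \citet{ccdrb}.

Several of our ingredients are known. Rejection sampling with an unbiased estimate of the acceptance probability underlies the exact simulation of diffusions \citep{beskos} and first-order rejection sampling \citep{ccdra}. Turning non-Gaussian observations into Gaussian ones is the purpose of the rejection kernels of \citet{brennan}, and the Gaussian cloud correction of \citet{cclz} is a related device in sampling. \citet{blanchet} use the L\'evy--Ciesielski expansion to simulate diffusions. What is new here is the division of each Brownian coefficient among the Picard iterations, combined with independent corrections along the vectors of a random basis.

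\section{Preliminaries}\label{sec:prelim}

We write $|\cdot|$ for the Euclidean norm and $C$ for universal constants. The symbol $\tO$ hides a fixed power of the logarithm of the parameters in the statement, including the inverse accuracy. Random functions are assumed to be jointly measurable.

An algorithm may draw independent copies of $\xi$. It does not see them, but it may use the same copy in several queries. A \emph{value query} returns $f_\xi(x)$. A \emph{directional query} to a vector-valued random function returns the inner product of one of its values with a chosen unit vector. A \emph{round} is a set of queries that are all chosen before any is answered. We count queries and rounds, and computation on real numbers is exact.

\begin{assumption}\label{a:dir}
We are given a norm with $|u|/\sqrt d\leqslant\|u\|\leqslant\max_i|u_i|$, and a random orthonormal basis $(V_1,\dots,V_d)$ such that, for all $u\in\R^d$, $i\leqslant d$ and $r\geqslant0$,
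\[
 \P\big(|\langle V_i,u\rangle|>r\|u\|\big)\leqslant 2e^{-r^2/2}.
\]
\end{assumption}

\noindent\textbf{Choices of the directions.} Assumption \ref{a:dir} is in force throughout, and we use two instances of it.
\begin{enumerate}
\item[$\mathbf{(R)}$] Random rotation: the basis is uniformly distributed and $\|u\|=|u|/\sqrt d$. The inequality is the usual bound on spherical caps.
\item[$\mathbf{(C)}$] Coordinates: the basis is the canonical one and $\|u\|=\max_i|u_i|$. The probability vanishes for $r\geqslant1$, and the bound exceeds one for $r<1$.
\end{enumerate}

\noindent\textbf{The Gaussian routine.} Our basic tool produces a Gaussian vector centered at a mean that it never learns.

\begin{proposition}\label{p:gauss}
Let $\beta>0$, let $m\geqslant1$ be an integer and let $Y$ be a random vector of $\R^d$. There is a procedure $\Gauss(Y,\beta,m)$ which chooses a list of unit vectors, observes the inner product of each with a fresh copy of $Y$, and returns a vector. It has the following properties.
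\begin{enumerate}
\item[(i)] The number of observations is $m^2$ times a binomial variable whose parameters depend only on $(d,\beta,m)$. Its mean is at most $Cdm^4(\beta+\beta^2)$.
\item[(ii)] If $\|Y\|\leqslant\beta$ almost surely, the law of the output is within total variation distance $Cdm^4(1+\beta)^22^{-m}$ of $\cN(\E Y,\I_d)$. This holds even if each observation has an arbitrary error of at most $\beta2^{-m}$.
\end{enumerate}
\end{proposition}

The proof is in Appendix \ref{app:gauss}. It is essential that the cost tends to zero linearly with $\beta$. We shall call the routine a polynomial number of times, and most calls will make no query.

\medskip
\noindent\textbf{A fixed-point equation.} For a continuous path $z:[0,1]\to\R^d$, let
\[
 \sn z=\sup_t\|z(t)\|,\qquad \omega(z,h)=\sup_{|t-s|\leqslant h}\|z(t)-z(s)\|,\qquad \cI z(t)=\int_0^tz(s)\,ds .
\]
Let $F_\xi$ be a random map from continuous paths to continuous paths, with mean $F$. Given a standard Brownian motion $B$, we want to simulate the solution of
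\begin{equation}\label{fp}
 Z=\cI F(Z)+B .
\end{equation}
A directional query now returns $\langle v,F_\xi(z)(t)\rangle$.

\begin{assumption}\label{a:F}
There are known constants $G,H\geqslant0$ such that, for all $\xi$, all paths $z,z'$ and all $h\in(0,1]$,
\[
 \sn{F_\xi(0)}\leqslant G,\qquad
 \sn{F_\xi(z)-F_\xi(z')}\leqslant\tfrac12\sn{z-z'},\qquad
 \omega(F_\xi(z),h)\leqslant(H+\sn z)h+\omega(z,h).
\]
\end{assumption}

\noindent By the second inequality, \eqref{fp} has a unique solution for each continuous $B$.

We use the Haar basis. Level $0$ has a single index, with function $\psi_J=1$. For $j\geqslant1$, the indices of level $j$ are the dyadic intervals $J$ of length $2^{1-j}$, and $\psi_J$ equals $|J|^{-1/2}$ on the left half of $J$, $-|J|^{-1/2}$ on the right half, and $0$ elsewhere. Let $\cJ_j$ be the set of indices of level $j$, so that levels $0,\dots,k$ contain $2^k$ indices in all. Put $e_J=\cI\psi_J$ and $c_J(a)=\int_0^1a\psi_J$. Then
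\begin{equation}\label{haar}
 \sum_{J\in\cJ_j}|e_J|\leqslant2^{-j/2},\qquad \sum_{J\in\cJ_j}|\psi_J|\leqslant2^{j/2},\qquad
 \sum_{j\leqslant k}\sum_{J\in\cJ_j}c_J(a)e_J=\Pi_k\cI a,
\end{equation}
where $\Pi_k$ is linear interpolation on the grid of mesh $2^{-k}$. Neither $\Pi_k$ nor $\cI$ increases $\sn\cdot$.

Each coefficient has a simple unbiased estimate. At level $0$, let $\widehat c_J(a)=a(U)$ with $U$ uniform on $[0,1]$. At level $j\geqslant1$, let
\begin{equation}\label{chat}
 \widehat c_J(a)=2^{-(j+1)/2}\big(a(U)-a(U+2^{-j})\big),
\end{equation}
with $U$ uniform on the left half of $J$. In both cases $\|\widehat c_J(a)\|\leqslant2^{(1-j)/2}\sn a$.

\medskip
\noindent\textbf{The algorithm.} The coefficients of $B$ on the functions $e_J$ are independent standard Gaussian vectors. We divide the variance of a coefficient of level $j$ among the iterations $k\geqslant j$, by setting
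\[
 s_{k,j}=2^{(j-k-1)/2},\qquad\text{so that}\qquad\sum_{k\geqslant j}s_{k,j}^2=1 .
\]
The \emph{Picard iteration with split noise} starts from $\widehat Z^{-1}=0$ and computes, for $k=0,\dots,K$,
\begin{equation}\tag{PSN}\label{psn}
 \widehat Z^k=\widehat Z^{k-1}+\sum_{j\leqslant k}\sum_{J\in\cJ_j}s_{k,j}\,\Gauss(Y^k_J,\beta_{k,j},m)\,e_J,
\end{equation}
where
\begin{equation}\label{Y}
 Y^k_J=\begin{cases}
 s_{k,j}^{-1}\,\widehat c_J\big(F_\xi(\widehat Z^{k-1})-F_\xi(\widehat Z^{k-2})\big)&\text{if }j<k,\\[3pt]
 s_{k,k}^{-1}\,\widehat c_J\big(F_\xi(\widehat Z^{k-1})\big)&\text{if }j=k.
 \end{cases}
\end{equation}
The calls use independent randomness, and a fresh copy of $Y^k_J$ means a fresh pair $(\xi,U)$. One observation takes at most four directional queries, and one iteration takes one round. The numbers $K$, $m$ and $\beta_{k,j}$ are deterministic and are fixed in the proof of Theorem \ref{t:fp}.

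We apply \eqref{psn} under one of the next two hypotheses.

\begin{assumption}\label{a:b}
The drift in \eqref{sde} is $b=\E[b_\xi]$, where $\sup_\xi\|b_\xi(0)\|<\infty$ and $\|b_\xi(x)-b_\xi(y)\|\leqslant\frac12\|x-y\|$ for all $\xi,x,y$.
\end{assumption}

\begin{assumption}\label{a:f}
Each $\nabla f_\xi$ is $L$-Lipschitz in Euclidean norm, $\E[\nabla f_\xi]=\nabla f$, and $|\nabla f_\xi(x)-\nabla f(x)|\leqslant\sigma$ for all $\xi$ and $x$.
\end{assumption}

The constant $1/2$ in Assumption \ref{a:b} is a choice of units: if the Lipschitz constant is $L$, one considers $\sqrt{2L}\,X_{t/(2L)}$. Assumption \ref{a:f} does not ask for the functions $f_\xi$ to be convex. For exact evaluations it says only that $f$ is $L$-smooth, with $\sigma=0$. No higher derivatives are needed.

\section{Main results}\label{sec:main}
We treat simulation first, then sampling, then optimality.

\subsection{Simulation of diffusions}\label{sec:sim}

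\begin{theorem}\label{t:fp}
Suppose that Assumption \ref{a:F} holds. Let $0<\delta\leqslant1/2$ and $\ell=\log(d(2+G+H)/\delta)$. With suitable parameters, \eqref{psn} uses $O(\ell)$ rounds and at most
\[
 d\,(1+G^2+H^{2/3})\,(C\ell)^{C}
\]
directional queries, and its output $\widehat Z$ can be coupled with the solution of \eqref{fp} so that
\[
 \P\Big(\sup_{t\leqslant1}|\widehat Z(t)-Z(t)|>\delta\Big)\leqslant\delta .
\]
The conclusion still holds if every answer has an error of at most $e^{-C\ell}$.
\end{theorem}

\begin{proof}
\emph{The ideal iteration.} Let $g^k_J$, for $k\geqslant0$ and $J$ of level at most $k$, be independent standard Gaussian vectors. Define $(Z^k)$ as in \eqref{psn} and \eqref{Y}, with each call replaced by $\E_{\xi,U}[Y^k_J]+g^k_J$. Put
\[
 N^k=\sum_{j\leqslant k}\sum_{J\in\cJ_j}s_{k,j}\,g^k_J\,e_J,\qquad B^k=N^0+\dots+N^k .
\]
For each $J$, the means added at the successive iterations telescope. Hence, by \eqref{haar},
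\begin{equation}\label{ideal}
 Z^k=\Pi_k\cI F(Z^{k-1})+B^k .
\end{equation}
It also follows from \eqref{haar} that
\begin{equation}\label{noise}
 \sn{N^k}\leqslant(k+1)2^{-k/2}\max_J\|g^k_J\|,\qquad
 \omega(N^k,h)\leqslant2^{(k+1)/2}h\max_J\|g^k_J\| .
\end{equation}
Since $\E\max_J\|g^k_J\|\leqslant\sqrt{2\log(2^{k+1}d)}$, the sequence $B^k$ almost surely converges uniformly to a limit $B$, and
\begin{equation}\label{tail}
 \E\sn{B-B^K}\leqslant C\sqrt{\log(2d)}\,2^{-K/4}.
\end{equation}
The process $B$ is continuous, centered and Gaussian. Since $\sum_{k\geqslant j}s_{k,j}^2=1$, its covariance is $\sum_Je_J(s)e_J(t)\I_d$, which equals $\min(s,t)\I_d$ by Parseval's identity. So $B$ is a standard Brownian motion. Let $Z$ be the corresponding solution of \eqref{fp}.

\medskip\noindent
\emph{Bounds along the ideal iteration.} Set
\[
 \rho=\sqrt{2\log(2^{K+4}d/\delta)},\qquad \bar G=4G+40\rho,\qquad \bar D=4\big(\bar G+(K+1)\rho\big),
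\]
and choose
\[
 \beta_{k,j}=2^{1-j}\bar D\quad(j<k),\qquad \beta_{k,k}=2^{-k/2}w_k,\qquad
 w_k=\min\big(\bar G,\ H2^{-k}+\bar G2^{-k/2}\big).
\]
Let $\Omega_k$ be the event that $\|g^l_J\|\leqslant\rho$ for all $l\leqslant k$ and all $J$, with $\Omega_{-1}$ the whole space. A union bound gives $\P(\Omega_K)\geqslant1-\delta/4$. We claim that, for $k\leqslant K$ and all values of $(\xi,U)$,
\begin{equation}\label{claim}
 \|Y^k_J\|\leqslant\beta_{k,j}\qquad\text{on }\Omega_{k-1}.
\end{equation}

On $\Omega_k$, \eqref{noise} gives $\sn{B^k}\leqslant12\rho$. By \eqref{ideal}, $\sn{Z^k}\leqslant G+\frac12\sn{Z^{k-1}}+12\rho$. Hence, by induction,
\begin{equation}\label{sup}
 \sn{Z^k}\leqslant2G+24\rho,\qquad\sn{F_\xi(Z^k)}\leqslant2G+12\rho .
\end{equation}
Let $k\geqslant1$. On $\Omega_{k-1}$, we deduce from \eqref{ideal}, \eqref{noise} and \eqref{sup} that
\[
 \omega(Z^{k-1},2^{-k})\leqslant2^{-k}\Big(2G+12\rho+\rho\sum_{l<k}2^{(l+1)/2}\Big)\leqslant(2G+16\rho)2^{-k/2}.
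\]
The third inequality of Assumption \ref{a:F} and \eqref{sup} then give $\omega(F_\xi(Z^{k-1}),2^{-k})\leqslant w_k$. By \eqref{chat}, this proves \eqref{claim} for $j=k\geqslant1$. For $j=k=0$ we have $\|Y^0_J\|\leqslant\sqrt2G\leqslant w_0$.

Next let $D_k=\sn{Z^k-Z^{k-1}}$ and $D_{-1}=0$. The increment $Z^k-Z^{k-1}$ has three parts. The means of the levels $j<k$ contribute $\Pi_{k-1}\cI(F(Z^{k-1})-F(Z^{k-2}))$, a term which is absent when $k=0$. The means of level $k$ contribute a path of norm at most $2^{-k/2}\beta_{k,k}\leqslant2^{-k}\bar G$. The last part is $N^k$. Thus, on $\Omega_k$,
\[
 D_k\leqslant\tfrac12D_{k-1}+2^{-k}\bar G+(k+1)2^{-k/2}\rho\leqslant\tfrac12D_{k-1}+\tfrac14\,2^{-k/2}\bar D .
\]
Since $1/\sqrt2+1/4<1$, induction gives $D_k\leqslant2^{-k/2}\bar D$. Therefore, for $j<k$ and on $\Omega_{k-1}$,
\[
 \|Y^k_J\|\leqslant2^{(k+1-j)/2}\cdot2^{(1-j)/2}\cdot\tfrac12D_{k-1}\leqslant2^{1/2-j}\bar D\leqslant\beta_{k,j},
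\]
and \eqref{claim} is proved.

\medskip\noindent
\emph{Accuracy.} Subtracting \eqref{fp} from \eqref{ideal}, we get
\[
 Z^K-Z=(\Pi_K-\mathrm{Id})\cI F(Z^{K-1})+\cI\big(F(Z^{K-1})-F(Z)\big)+B^K-B .
\]
On $\Omega_K$, the first term has norm at most $2^{-K}\bar G$, and the second at most $\frac12(D_K+\sn{Z^K-Z})$. Consequently
\[
 \sn{Z^K-Z}\leqslant2^{1-K}\bar G+2^{-K/2}\bar D+2\sn{B-B^K}.
\]
Take $K=\lceil C_1\ell\rceil$ with $C_1$ a large constant. By \eqref{tail} and Markov's inequality, the right-hand side is at most $\delta/\sqrt d$ with probability at least $1-\delta/4$.

We now couple $\widehat Z^k$ with $Z^k$, one iteration at a time. Suppose that they agree before iteration $k$ and that $\Omega_{k-1}$ holds. By \eqref{claim}, Proposition \ref{p:gauss} applies to each of the $2^k$ conditionally independent calls, and we couple each call maximally with its ideal version. All the $\beta_{k,j}$ are at most $2\bar D$. So the probability that $\Omega_K$ holds and $\widehat Z^K\neq Z^K$ is at most
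\[
 2^{K+1}Cdm^4(1+2\bar D)^22^{-m}.
\]
This is at most $\delta/4$ for $m=\lceil C_2\ell\rceil$ with $C_2$ large. Moreover, $\beta_{k,j}\geqslant2^{-K}$, and an observation combines at most four answers with coefficients bounded by $2^{(K+1)/2}$. Errors of size $2^{-m-2K-3}$ in the answers are therefore within the tolerance of Proposition \ref{p:gauss}.

\medskip\noindent
\emph{Cost.} Level $j$ has at most $2^j$ indices. For $j<k$ we have $2^j(\beta_{k,j}+\beta_{k,j}^2)\leqslant2\bar D+4\bar D^2$. For $j=k$,
\[
 2^k(\beta_{k,k}+\beta_{k,k}^2)=2^{k/2}w_k+w_k^2
 \leqslant\bar G+\min\big(\bar G2^{k/2},H2^{-k/2}\big)+\bar G^2
 \leqslant\bar G+\sqrt{\bar GH}+\bar G^2 .
\]
Young's inequality gives $\sqrt{\bar GH}\leqslant\bar G^2+H^{2/3}$. So the expected number of observations is at most $Cdm^4K^2(\bar D^2+H^{2/3})$, where $\bar D=O(G+\ell^{3/2})$.

The number of observations equals $m^2S$, where $S$ is a sum of independent Bernoulli variables. Chernoff's bound gives $\P(S>2\E S+\log(4/\delta))\leqslant\delta/4$. If this budget would be exceeded, we stop and return the zero path. Otherwise we return $\widehat Z=\widehat Z^K$. The cost bound then holds on every run, and the four failure probabilities add up to at most $\delta$.
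\end{proof}

Applying this result on successive unit intervals, we can simulate \eqref{sde} over a long horizon. The errors of the different intervals are not amplified by the dynamics.

\begin{theorem}\label{t:sde}
Suppose that Assumption \ref{a:b} holds and that $X_0$ is given. Let $T\geqslant1$ be an integer, let $M\geqslant1$ and $0<\eps\leqslant1/2$, and put
\[
 \eta_M=\P\Big(\max_{n=0,\dots,T-1}\ \sup_\xi\|b_\xi(X_n)\|>M\Big).
\]
There is an algorithm with $\tO(dTM^2)$ directional queries and $O(T\log(dTM/\eps))$ rounds that returns a path $\widehat X$ and a point $\widetilde X$ such that, for a suitable coupling,
\[
 \P\Big(\sup_{t\leqslant T}|\widehat X_t-X_t|>\eps\Big)\leqslant\eps+\eta_M,
 \qquad\text{and}\qquad
 \TV\big(\mathrm{Law}(\widetilde X),\mathrm{Law}(X_T)\big)\leqslant\eps+\eta_M .
\]
\end{theorem}
\begin{proof}
See Appendix \ref{app:sde}.
\end{proof}

With choice $\mathbf{(R)}$, a constant $M$ corresponds to a drift of Euclidean size $\sqrt d$, which is the natural scale. The work per unit of time is then that of polylogarithmically many Euler steps.

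\subsection{Sampling from function values}\label{sec:sampling}

Here $0<\alpha\leqslant L$, $\kappa=L/\alpha$ and $0<\eps\leqslant1/2$. The constants in the hypotheses are known to the algorithm. We say that $\pi$ satisfies a log-Sobolev inequality with constant $\alpha$ if $\mathrm{KL}(\mu\,\|\,\pi)\leqslant\frac1{2\alpha}\int|\nabla\log\frac{d\mu}{d\pi}|^2d\mu$ for all $\mu$.

\begin{theorem}\label{t:lsi}
Suppose that Assumption \ref{a:f} holds and that $\pi$ satisfies a log-Sobolev inequality with constant $\alpha$. Suppose that we are given one sample from a law $\mu_0\leqslant e^\Delta\pi$, with $\Delta\geqslant1$. Then \eqref{target} can be solved with
\[
 \tO\Big(\kappa(d+\Delta)+\frac{\sigma^2}{\alpha}\Big)\ \text{value queries in}\ \tO(\kappa)\ \text{rounds}.
\]
\end{theorem}
\begin{proof}
See Appendix \ref{app:lsi}.
\end{proof}

A cold start, with $\Delta=\tO(d)$, thus costs no more than a warm one. Under strong convexity, the underdamped diffusion improves both exponents of $\kappa$.

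\begin{theorem}\label{t:slc}
Suppose that Assumption \ref{a:f} holds and that $f$ is $\alpha$-strongly convex. Suppose that we are given $x_0$ with $f(x_0)-\min f\leqslant Dd$, for a fixed constant $D$. Then \eqref{target} can be solved with
\[
 \tO\Big(d\kappa^{2/3}+\frac{\sigma^2}{\alpha}\Big)\ \text{value queries in}\ \tO(\sqrt\kappa)\ \text{rounds}.
\]
\end{theorem}
\begin{proof}
See Appendix \ref{app:slc}.
\end{proof}

The hypothesis on $x_0$ is weaker than the customary one that the minimizer is known. For $\sigma=0$ and large $\kappa$, the work is smaller than the bound $\tO(\kappa d)$ for the Gibbs sampler, while the depth is only polylogarithmic in $d$. Note also that $\sigma$ bounds the whole gradient error, and that $\sigma^2/\alpha$ is not multiplied by $d$.

\subsection{Optimality}\label{sec:lower}

\begin{theorem}\label{t:lower}
There are universal constants $c,D_0>0$ with the following property. Suppose that an algorithm makes at most $q$ value queries and solves \eqref{target} with $\eps=1/4$ for all instances of Theorem \ref{t:slc} with $L=\alpha$ and $D=D_0$. Then
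\[
 q\geqslant c\Big(d+\frac{\sigma^2/\alpha}{\log(2+\sigma^2/\alpha)}\Big).
\]
\end{theorem}
\begin{proof}
The argument is a standard Gaussian posterior computation. See Appendix \ref{app:lower}.
\end{proof}

A round of $q'$ queries can be divided into $\lceil q'/Q\rceil$ rounds of at most $Q$ queries. Theorems \ref{t:slc} and \ref{t:lower} therefore settle the question raised in the introduction.

\begin{corollary}
In the setting of Theorem \ref{t:slc}, let $\kappa$ be bounded, $D\geqslant D_0$ and $\eps\leqslant1/4$. For every $Q\geqslant1$, the optimal number of rounds of at most $Q$ value queries is
\[
 1+\frac{d+\sigma^2/\alpha}{Q}
\]
up to factors polylogarithmic in $d$, $\sigma^2/\alpha$ and $1/\eps$.
\end{corollary}

These results have the following limits. We do not claim that the exponent $2/3$ of $\kappa$ is optimal, and we have not optimized the logarithms. The bounds count queries; a direct implementation of \eqref{psn} uses a number of arithmetic operations that is polynomial in the parameters, including $1/\eps$. Finally, the queries are made at many different points, so they do not give a sampler that uses polylogarithmically many full gradients.

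\section{Application to interacting particles}\label{sec:particles}

Choice $\mathbf{(C)}$ is useful when one coordinate of the drift is cheap to estimate. Consider $N$ particles in $\R^k$ that follow
\[
 dX^i_t=\frac1N\sum_{j=1}^N\E_\zeta\big[\Phi(X^i_t,X^j_t,\zeta)\big]\,dt+dB^i_t,\qquad i=1,\dots,N.
\]
Noisy gradient flow for a two-layer network with the square loss has this form, with neurons as particles and $\zeta$ a data point. Evaluating all the interactions once takes $N^2$ terms. The random batch method of \citet{jin} uses $O(N)$ terms per step, at the price of a bias that is polynomial in the step size.

Suppose that $\Phi$ is bounded by $M\geqslant1$ and is $\frac12$-Lipschitz in the pair of positions, both in the maximum norm. Let $\xi=(j,\zeta)$ with $j$ uniform, and let $b^i_\xi(x)=\Phi(x^i,x^j,\zeta)$. Then Assumption \ref{a:b} holds, $\eta_M=0$, and a directional query is one evaluation of $\Phi$. By Theorem \ref{t:sde}, the joint law of all $N$ particles at time $T$ can be sampled to total variation error $\eps$ with $\tO(NkTM^2)$ evaluations of $\Phi$.

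\appendix

\section{Proof of Proposition \ref{p:gauss}}\label{app:gauss}

Set
\[
 A=2\sqrt m,\qquad n=\lceil(4A^2\beta)^2\rceil,\qquad a=A\beta/\sqrt n,\qquad p=4Aa\leqslant1 .
\]
Let $h_l$ be the Hermite polynomials, defined by $e^{\mu z-\mu^2/2}=\sum_{l\geqslant0}h_l(z)\mu^l/l!$. They are orthogonal for the standard Gaussian law $\phi$, and $\int h_l^2\,d\phi=l!$.

\medskip\noindent
\emph{A scalar routine.} Suppose that we can observe independent copies of a variable $y\in[-a,a]$ with mean $\mu$. With probability $1-p$, return a standard Gaussian and observe nothing. With probability $p$, perform $m$ independent trials. A trial draws $z\sim\phi$, observes $y_1,\dots,y_m$, and accepts $z$ with probability $R/2$, where
\[
 R=1+\frac{\mathbf 1_{\{|z|\leqslant A\}}}{p}\sum_{l=1}^m\frac{h_l(z)}{l!}\,y_1\cdots y_l .
\]
Return the first accepted point, or $0$ if there is none. We have $R\in[0,2]$, because for $|z|\leqslant A$ the generating function gives
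\begin{equation}\label{herm}
 \sum_{l\geqslant1}\frac{|h_l(z)|a^l}{l!}\leqslant e^{aA+a^2/2}-1\leqslant e^{3p/8}-1\leqslant p .
\end{equation}

Let $S(z)=\sum_{l=1}^mh_l(z)\mu^l/l!$ and $S^*(z)=e^{\mu z-\mu^2/2}-1$. Put
\[
 r(z)=\E[R\,|\,z]=1+\mathbf 1_{\{|z|\leqslant A\}}S(z)/p,\qquad r^*=1+S^*/p .
\]
Then $\int r^*d\phi=1$ and $(1-p)\phi+p\,r^*\phi=\cN(\mu,1)$. Since $a\leqslant1/4$, orthogonality and the Cauchy--Schwarz inequality give
\[
 p\,\|r-r^*\|_{L^1(\phi)}\leqslant\|S-S^*\|_{L^2(\phi)}+\|S\|_{L^2(\phi)}\,\phi(|z|>A)^{1/2}
 \leqslant\sqrt2\,a\,4^{-m}+2ae^{-m}\leqslant pe^{-m}.
\]
Hence $\bar r=\int r\,d\phi$ satisfies $|\bar r-1|\leqslant e^{-m}$. An accepted point has density $r/\bar r$ with respect to $\phi$, and $\|r/\bar r-r^*\|_{L^1(\phi)}\leqslant2e^{-m}$. All the trials fail with probability $(1-\bar r/2)^m\leqslant2^{-m}(1+e^{-m})^m\leqslant2\cdot2^{-m}$. So the output is within total variation distance $3\cdot2^{-m}$ of $\cN(\mu,1)$.

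\medskip\noindent
\emph{The vector routine.} Draw a basis $(V_i)$. Let $\chi$ be the projection of $\R$ onto $[-A\beta,A\beta]$. For each $i$, run the scalar routine $n$ times independently with $y=\chi(\langle V_i,Y\rangle)/\sqrt n$, and let $W_i$ be the sum of the outputs divided by $\sqrt n$. Return $\sum_iW_iV_i$.

All the observations can be requested at once. Their number is $m^2$ times a binomial variable with parameters $dn$ and $p$. Since $np=16m\beta\sqrt n\leqslant16m\beta(1+16m\beta)$, we obtain (i).

Given the basis, the $W_i$ are independent, because they use different copies of $Y$. The output is then within $3dn2^{-m}$ of $\cN(\sum_i\mu_iV_i,\I_d)$, where $\mu_i=\E_Y[\chi(\langle V_i,Y\rangle)]$. If $\|Y\|\leqslant\beta$, Assumption \ref{a:dir} gives
\[
 \E\big|\mu_i-\langle V_i,\E Y\rangle\big|\leqslant\E\big(|\langle V_i,Y\rangle|-A\beta\big)_+
 \leqslant2\beta\int_A^\infty e^{-t^2/2}dt\leqslant\beta e^{-2m}.
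\]
Now $\sum_iV_iV_i^T=\I_d$ and $\TV(\cN(u,\I_d),\cN(u',\I_d))\leqslant|u-u'|$. Averaging over the basis, the output is within $d(3n+\beta)2^{-m}$ of $\cN(\E Y,\I_d)$.

Finally, an error of $\beta2^{-m}$ in an observation changes $y$ by at most $a2^{-m}$ and leaves it in $[-a,a]$. A product $y_1\cdots y_l$ then changes by at most $ma^l2^{-m}$, and by \eqref{herm}, $R$ changes by at most $m2^{-m}$. There are at most $dnm$ trials, so the law of the output moves by at most $dnm^22^{-m}$. Since $n\leqslant256m^2(1+\beta)^2$, this proves (ii). \qed

\section{Proof of Theorem \ref{t:sde}}\label{app:sde}

We first explain how to join unit intervals. The argument will also be needed for the underdamped diffusion
\begin{equation}\label{uld}
 dX_t=P_t\,dt,\qquad dP_t=-\nabla f(X_t)\,dt-\gamma P_t\,dt+\nu\,dB_t,\qquad\nu=\sqrt{2\gamma},
\end{equation}
where $\nabla f$ is $\frac12$-Lipschitz and $0<\gamma\leqslant1$. In this appendix, $Y$ denotes either the solution $X$ of \eqref{sde} or the solution $(X,P)$ of \eqref{uld}. Let $\mathsf P_y$ be its law on $[0,1]$ when $Y_0=y$. Put $\Lambda=C\sqrt d$ in the first case and $\Lambda=C/\nu$ in the second, with $C$ large enough that $\Lambda\geqslant1$.

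\begin{lemma}\label{l:shift}
For all states $u,u'$, there is a deterministic path $\theta$ with $\theta(0)=u$, $\theta(1)=u'$ and $\sup_t|\theta(t)|\leqslant\Lambda(|u|+|u'|)$, such that for every $y$ and $Y\sim\mathsf P_y$,
\[
 \TV\big(\mathrm{Law}(Y+\theta),\mathsf P_{y+u}\big)\leqslant\Lambda(|u|+|u'|).
\]
\end{lemma}
\begin{proof}
For \eqref{sde}, take $\theta$ affine. Then $Y+\theta$ solves the equation with drift $b(x-\theta(t))+\dot\theta$. By Assumptions \ref{a:dir} and \ref{a:b}, this drift is within Euclidean distance $2\sqrt d\,(|u|+|u'|)$ of $b(x)$.

For \eqref{uld}, take $\theta=(q,\dot q)$, where $q$ is the cubic polynomial with the prescribed end values. The shifted process satisfies the first equation of \eqref{uld}. In the second equation, its drift differs from the correct one by $\nabla f(X+q)-\nabla f(X)+\gamma\dot q+\ddot q$, whose Euclidean norm is at most $C(|u|+|u'|)$.

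In both cases we conclude with Girsanov's theorem and Pinsker's inequality.
\end{proof}

\begin{lemma}\label{l:chain}
Let $\cK$ be a Borel set of states and $\delta=(\eps/(10\Lambda Td))^2$. Suppose that a routine, started from any $y$ within Euclidean distance $1$ of $\cK$, returns a path that can be coupled with $Y'\sim\mathsf P_y$ so as to stay within $\delta$ of it with probability at least $1-\delta$. Let $\widehat Y$ be obtained by running it $T$ times in succession from $Y_0$, and let $\eta=\P(Y_n\notin\cK\text{ for some integer }0\leqslant n<T)$. Then, for a suitable coupling and an independent standard Gaussian vector $g$,
\[
 \P\Big(\sup_{t\leqslant T}|\widehat Y_t-Y_t|>\eps\Big)\leqslant\eps+\eta,\qquad
 \TV\big(\mathrm{Law}(\widehat Y_T+\sqrt\delta\,g),\mathrm{Law}(Y_T)\big)\leqslant\eps+\eta .
\]
\end{lemma}
\begin{proof}
We build the coupling one interval at a time. Suppose that $|\widehat Y_n-Y_n|\leqslant\delta$ and $Y_n\in\cK$. Couple the next piece of $\widehat Y$ with $Y'\sim\mathsf P_{\widehat Y_n}$. Apply Lemma \ref{l:shift} with $u=Y_n-\widehat Y_n$ and $u'=0$, and couple $Y'+\theta$ maximally with the next piece of $Y$. With conditional probability at least $1-2\Lambda\delta$, the two pieces stay within $2\Lambda\delta\leqslant\eps$ of each other, and $|\widehat Y_{n+1}-Y_{n+1}|\leqslant\delta$ because $\theta(1)=0$. In all other cases, continue the two processes independently.

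Each process moves according to its own transition kernel, so the marginal laws are correct. All $T$ steps succeed except with probability at most $2\Lambda T\delta+\eta$. This proves the first claim.

It also shows that $\widehat Y_T+\sqrt\delta g$ and $Y_T+\sqrt\delta g$ are within total variation distance $2\Lambda T\delta+\eta+\sqrt\delta$. Apply Lemma \ref{l:shift} on the last interval, conditionally on $g$, with $u=0$ and $u'=\sqrt\delta g$. It shows that $Y_T+\sqrt\delta g$ and $Y_T$ are within $\Lambda\sqrt{2d\delta}$. The sum of these bounds is at most $\eps+\eta$.
\end{proof}

To prove Theorem \ref{t:sde}, let $\cK=\{x:\sup_\xi\|b_\xi(x)\|\leqslant M\}$. For $x$ within distance $1$ of $\cK$, the map $F_\xi(z)(t)=b_\xi(x+z(t))$ satisfies Assumption \ref{a:F} with $G=2M$ and $H=0$. If $Z$ solves \eqref{fp}, then $x+Z$ has law $\mathsf P_x$. So Theorem \ref{t:fp} provides the routine of Lemma \ref{l:chain}, with $\tO(dM^2)$ queries and $O(\log(dTM/\eps))$ rounds per interval. These budgets are fixed in advance and hold from every starting point. \qed

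\section{Proof of Theorem \ref{t:lsi}}\label{app:lsi}

We use the known fact that $\nabla f$ is sub-Gaussian under $\pi$ \citep{negrea}, and recall its proof. Smoothness gives $-f(x)+\langle u,\nabla f(x)\rangle\leqslant-f(x-u)+L|u|^2/2$. Hence $\E_\pi e^{\langle u,\nabla f\rangle}\leqslant e^{L|u|^2/2}$. Averaging over $u\sim\cN(0,\I_d/(2L))$ yields $\E_\pi e^{|\nabla f|^2/(4L)}\leqslant2^{d/2}$. So, for every law $\mu\leqslant e^\Delta\pi$ and every $s>0$,
\begin{equation}\label{grad}
 \mu\big(|\nabla f|^2>4L(d+\Delta+s)\big)\leqslant e^{-s}.
\end{equation}

Rescale space so that $L=1$. This leaves $\kappa$ and $\sigma^2/\alpha$ unchanged. Take choice $\mathbf{(R)}$ and $b_\xi=-\nabla f_\xi/2$, so that Assumption \ref{a:b} holds and $\pi$ is invariant for \eqref{sde}. By invariance, the law $\mu_t$ of $X_t$ satisfies $\mu_t\leqslant e^\Delta\pi$. The log-Sobolev inequality gives $\mathrm{KL}(\mu_t\,\|\,\pi)\leqslant e^{-t/\kappa}\,\mathrm{KL}(\mu_0\,\|\,\pi)\leqslant e^{-t/\kappa}\Delta$ \citep[Theorem 5.2.1]{bgl}. By Pinsker's inequality, $\TV(\mu_T,\pi)\leqslant\eps/2$ for $T=\lceil\kappa\log(4\Delta/\eps^2)\rceil$.

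By \eqref{grad}, we have $\eta_M\leqslant\eps/4$ for
\[
 M=1+\frac{\sigma+2\sqrt{d+\Delta+\log(4T/\eps)}}{\sqrt d}.
\]
Theorem \ref{t:sde}, with accuracy $\eps/4$, then uses $\tO(\kappa(d+\Delta+\sigma^2))$ directional queries in $\tO(\kappa)$ rounds. In the present units, $\kappa\sigma^2=\sigma^2/\alpha$.

It remains to pass to values. For a unit vector $v$,
\begin{equation}\label{fd}
 \Big|\frac{f_\xi(x+hv)-f_\xi(x)}h-\langle v,\nabla f_\xi(x)\rangle\Big|\leqslant\frac{Lh}2 .
\end{equation}
An inverse polynomial $h$ meets the tolerance of Theorem \ref{t:fp}. Each directional query can therefore be replaced by two value queries in the same round. \qed

\section{Proof of Theorem \ref{t:slc}}\label{app:slc}

Rescale space so that $L=1/2$ and $\alpha=1/(2\kappa)$. We use choice $\mathbf{(R)}$ and simulate \eqref{uld} with $\gamma=\sqrt\alpha$. Its invariant law is $\bar\pi=\pi\otimes\cN(0,\I_d)$.

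\medskip\noindent
\emph{Initial law.} Smoothness gives $|\nabla f(x_0)|^2\leqslant2L(f(x_0)-\min f)$, and hence
\[
 f(x)\leqslant f(x_0)+\frac{|\nabla f(x_0)|^2}{2L}+L|x-x_0|^2\leqslant\min f+2Dd+L|x-x_0|^2 .
\]
Strong convexity gives $\int e^{-f}\leqslant e^{-\min f}\int e^{-\alpha|x|^2/2}dx$. Therefore $\bar\mu_0=\cN(x_0,\I_d/(2L))\otimes\cN(0,\I_d)$ satisfies $\bar\mu_0\leqslant e^\Delta\bar\pi$ with $\Delta=2Dd+\frac d2\log(2\kappa)$. By invariance, the same bound holds for the law $\bar\mu_t$ at every time $t$.

\medskip\noindent
\emph{Mixing.} We use Theorem 2.3 of \citet{lu}, with $\Gamma=1$ and $\theta=1/12$ in its notation. It implies the following. If $f$ is $C^\infty$ and $\alpha$-strongly convex, and each of its derivatives of order at least two is bounded, then for $\gamma=\sqrt\alpha$,
\[
 \mathrm{KL}(\bar\mu_t\,\|\,\bar\pi)\leqslant\tfrac{13}{11}\,e^{-\sqrt\alpha\,t/26}\,\mathrm{KL}(\bar\mu_0\,\|\,\bar\pi).
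\]
These hypotheses hold for the convolution of our $f$ with a smooth, symmetric, compactly supported probability density. As the support shrinks, the convolution and its gradient converge uniformly to $f$ and $\nabla f$. The ratio of the invariant densities then tends uniformly to one, and the solutions of \eqref{uld} converge pathwise by Gr\"onwall's lemma. Pinsker's inequality and the lower semicontinuity of total variation give, for $f$ itself,
\[
 \TV(\bar\mu_t,\bar\pi)^2\leqslant\Delta\,e^{-\sqrt\alpha\,t/26}.
\]
So $\TV(\bar\mu_T,\bar\pi)\leqslant\eps/2$ for an integer $T=\tO(\sqrt\kappa)$.

Let $M=1+2\sqrt{(d+\Delta+\log(8T/\eps))/d}=\tO(1)$ and
\[
 \cK=\{(x,p):\ \|\nabla f(x)\|\leqslant M-1,\ \|p\|\leqslant M-1\}.
\]
Apply \eqref{grad} to $f$ and to the potential $|p|^2/2$. It shows that the probability $\eta$ of Lemma \ref{l:chain} is at most $\eps/4$. It remains to build the routine of that lemma, for accuracy $\eps/4$, from a state with $\|\nabla f(x)\|\leqslant M$ and $\|p\|\leqslant M$.

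\medskip\noindent
\emph{One interval.} For a path $u$, define
\[
 \cX[u](t)=x+\int_0^te^{-\gamma(t-s)}\big(p+u(s)\big)\,ds .
\]
Equation \eqref{uld} on $[0,1]$ is equivalent to
\begin{equation}\label{ueq}
 u=-\cI\,\nabla f(\cX[u])+\nu B,\qquad X=\cX[u],\qquad P=p+u-\gamma(X-x).
\end{equation}
We have $\sn{\cX[u]-\cX[u']}\leqslant\sn{u-u'}$ and $\sn{\cX[u]-x}\leqslant M+\sn u$. Moreover, $\cX[u]$ is $2(M+\sn u)$-Lipschitz in time for the norm $\|\cdot\|$. Put
\[
 \bar\sigma=\sigma/\sqrt d,\qquad M'=M+\bar\sigma,\qquad H=14M'/\nu,\qquad n=\lceil H^{2/3}\rceil .
\]

We first compute a rough prediction of the force. Draw one sample $\xi_0$ and set $a^0=0$. Let $a^{l+1}$ be the linear interpolation of $-\nabla f_{\xi_0}(\cX[\cI a^l])$ on the grid of mesh $1/n$, where the values at the nodes are computed by \eqref{fd} with error at most $1/n$ in $\|\cdot\|$. Each such step takes one round and $(n+1)(d+1)$ values. Since
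\[
 \sn{a^{l+1}}\leqslant M'+\tfrac12(M+\sn{a^l})+1,
\]
we have $\sn{a^l}\leqslant5M'$ for all $l$. It follows that $\nabla f_{\xi_0}(\cX[\cI a^l])$ is $6M'$-Lipschitz in time and that each $a^l$ is $8M'$-Lipschitz. Also,
\[
 \sn{a^{l+1}-a^l}\leqslant\tfrac12\sn{a^l-a^{l-1}}+\frac2n,\qquad\text{so}\qquad
 \sn{a^{l+1}-a^l}\leqslant5M'2^{-l}+\frac4n .
\]
Take $l=\lceil\log_2n\rceil$ and $a=a^l$. Adding the error at the nodes and the interpolation error, we obtain
\begin{equation}\label{pred}
 \sn{a+\nabla f_{\xi_0}(\cX[\cI a])}\leqslant\frac{5M'+4+1+6M'}n\leqslant\frac{16M'}n .
\end{equation}

Now condition on $a$ and write $u=\cI a+\nu Z$. The first equation of \eqref{ueq} becomes \eqref{fp}, with
\[
 F_\xi(z)=-\nu^{-1}\big(\nabla f_\xi(\cX[\cI a+\nu z])+a\big).
\]
We check Assumption \ref{a:F}. By \eqref{pred} and Assumption \ref{a:f}, the first inequality holds with
\[
 G=\nu^{-1}\big(2\bar\sigma+16M'/n\big)\leqslant2\bar\sigma/\nu+2H^{1/3}.
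\]
The second holds because $\nabla f_\xi$ is $\frac12$-Lipschitz. The third holds because $F_\xi(z)$ is Lipschitz in time with constant
\[
 \nu^{-1}\big(M+5M'+\nu\sn z+8M'\big)\leqslant H+\sn z .
\]
A directional query to $F_\xi$ is answered, within the tolerance of Theorem \ref{t:fp}, by two value queries. The map from $Z$ to $(X,P)$ given by \eqref{ueq} is $6$-Lipschitz for the uniform Euclidean norm. So Theorem \ref{t:fp}, with accuracy $\delta/6$, provides the routine of Lemma \ref{l:chain}.

Each interval, including the prediction, takes $\tO(1)$ rounds. Since $(\bar\sigma/\nu)^{2/3}\leqslant1+\bar\sigma^2/\nu^2$ and $\nu^2=2\sqrt\alpha$, its number of value queries is
\[
 \tO\Big(d\Big(H^{2/3}+\frac{\bar\sigma^2}{\nu^2}\Big)\Big)=\tO\Big(d\kappa^{1/6}+\frac{\sigma^2}{\sqrt\alpha}\Big).
\]
Multiplying by $T=\tO(1/\sqrt\alpha)$ gives the stated cost. We return the position component of the final point of Lemma \ref{l:chain}. Its total variation distance from $\pi$ is at most $\eps/4+\eps/4+\eps/2$. \qed

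\section{Proof of Theorem \ref{t:lower}}\label{app:lower}

By scaling, take $L=\alpha=1$. Let $r=110$, $D_0=5r^2$ and $x_0=0$. Draw $\theta\sim\cN(0,r^2\I_d)$ and set
\[
 f_\xi(x)=\tfrac12|x|^2-\langle\theta+\xi,x\rangle,
\]
where $\xi$ is centered and $|\xi|\leqslant\sigma$. Then $\pi=\cN(\theta,\I_d)$. By Markov's inequality, $f(0)-\min f=|\theta|^2/2\leqslant D_0d$ with probability at least $0.9$, and $\pi(|x-\theta|^2\leqslant10d)\geqslant0.9$. So the output $X$ of the algorithm satisfies
\begin{equation}\label{close}
 \P\big(|X-\theta|^2\leqslant10d\big)\geqslant0.9\,(0.9-0.25)>\tfrac12 .
\end{equation}

Suppose instead that, given the answers and the internal randomness of the algorithm, $\theta$ is Gaussian and its covariance has $k\geqslant d/2$ eigenvalues that are at least $r^2/2$. Anderson's inequality and the bound $\P(\chi^2_k\leqslant tk)\leqslant(et)^{k/2}$ then give
\begin{equation}\label{far}
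 \P\big(|X-\theta|^2\leqslant10d\big)\leqslant(40e/r^2)^{1/2}<0.1 .
\end{equation}

First take $\xi=0$. Each query reveals one linear functional of $\theta$. If $q\leqslant d/2$, the posterior covariance equals $r^2$ on a subspace of dimension at least $d/2$, and \eqref{far} contradicts \eqref{close}. Thus $q>d/2$.

Next let $\sigma>0$ and $s=\sigma/(\sqrt d+\sqrt{2\log(20q)})$. Take $\xi=sg\,\mathbf 1_{\{s|g|\leqslant\sigma\}}$ with $g$ standard Gaussian. At most $q$ samples are queried. By Gaussian concentration, replacing $\xi$ by $sg$ changes every probability by at most $1/20$.

After this replacement, let $E_j$ be the orthogonal projector onto the span of the points queried with the $j$-th sample. The answers are equivalent to the vectors $E_j(\theta+\xi_j)$. The adaptive choice of the points contributes no factor depending on $\theta$ to the likelihood. So the posterior of $\theta$ is Gaussian, with precision matrix
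\[
 r^{-2}\I_d+s^{-2}\sum_jE_j,\qquad\text{where}\qquad\operatorname{tr}\sum_jE_j\leqslant q .
\]
At least $d/2$ eigenvalues of $\sum_jE_j$ are at most $2q/d$. If $q\leqslant ds^2/(2r^2)$, then \eqref{far} applies, and $0.1+1/20<1/2$ contradicts \eqref{close}. Hence
\[
 q>\frac{ds^2}{2r^2}\geqslant\frac{\sigma^2}{C\log(20q)},
\]
which implies $q\geqslant\sigma^2/(C\log(2+\sigma^2))$ for a larger constant $C$. Together with $q>d/2$, this proves the theorem. \qed

\end{document}
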